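# The exact parameter range of the general implicit iterative method for monotone mappings and pseudocontractive mappings

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jung approximated the solution of an optimization problem in a Hilbert space by the path $x_t=t(u+\gamma fx_t)+(I-tB)T_rF_rx_t$, $0<t<1/\|B\|$. Here $F_r$ and $T_r$ are the resolvents of a continuous monotone mapping $F$ and a continuous pseudocontractive mapping $T$, and $B=I+\mu A$ is a strongly positive bounded self-adjoint operator. We determine how far this path can be continued. Let $\ell\le L$ be the ends of the spectrum of $B$, and let $\gamma f$ have Lipschitz constant $\kappa<\ell$. The equation is uniquely solvable whenever $t\kappa<1$ and
$$\sqrt{t(L+\kappa)(1+t\kappa)}-\sqrt{t(\ell-\kappa)(1-t\kappa)}<2 .$$
These values of $t$ form an interval $(0,t^*)$. In dimension at least two, for every given $B$ and every $t>t^*$, existence and uniqueness both fail for some linear self-adjoint $F$, $T$ and $f$. We obtain the corresponding exact range when the mappings are everywhere defined and one of $F$, $I-T$ is inverse-strongly monotone. We also find the best stability constant and give an explicit method that converges linearly to $x_t$ throughout the range.

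**MSC:** 47H05; 47H09; 47H10; 47J05; 47J25

**Keywords:** general iterative method; implicit path; monotone mapping; pseudocontractive mapping; resolvent; strongly positive operator; secant condition

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$. For $\alpha\ge0$, consider the condition
$$\langle x-y,Fx-Fy\rangle\ge\alpha\|Fx-Fy\|^2,\quad\forall x,y\in C,$$
on a mapping $F:C\to H$. For $\alpha=0$ it says that $F$ is *monotone*, and for $\alpha>0$ that $F$ is *$\alpha$-inverse-strongly monotone*. A mapping $T:C\to C$ is *pseudocontractive* if $I-T$ is monotone. It is *$\nu$-strictly pseudocontractive*, $0\le\nu<1$, if $I-T$ is $\frac{1-\nu}{2}$-inverse-strongly monotone. We write $\mathrm{Fix}(T)$ for its fixed point set, and $\mathrm{VI}(C,F)$ for the set of $p\in C$ with $\langle y-p,Fp\rangle\ge0$ for all $y\in C$.

Let $A$ be a bounded self-adjoint operator which is *strongly positive*, that is, $\overline\gamma=\inf_{\|x\|=1}\langle Ax,x\rangle>0$. Let $f$ be a contractive mapping with constant $k$. Building on Browder [1], Moudafi [2] and Xu [3], Marino and Xu [4] studied the path
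$$x_t=t\gamma fx_t+(I-tA)Sx_t$$
for a nonexpansive mapping $S$ and small $t>0$. In 2015, Jung [5] considered the problem
$$\min_{x\in \mathrm{VI}(C,F)\cap\mathrm{Fix}(T)}\ \frac\mu2\langle Ax,x\rangle+\frac12\|x-u\|^2-h(x),\tag{1.1}$$
where $F$ is continuous and monotone, $T$ is continuous and pseudocontractive, $\mu\ge0$, $h'=\gamma f$, and $0<\gamma k<1+\mu\overline\gamma$. For a closed subspace $C$, he introduced the implicit method
$$x_t=t(u+\gamma fx_t)+\bigl(I-t(I+\mu A)\bigr)T_{r_t}F_{r_t}x_t,\qquad 0<t<\frac1{1+\mu\|A\|},\tag{1.2}$$
built from the resolvents recalled in Lemma 2.1. He showed that the path is continuous when $r_t$ is. He also showed that it converges to the solution of (1.1) as $t\to0$, if the constraint set is nonempty and $\liminf_{t\to0} r_t>0$.

The bound on $t$ in (1.2) comes from the Banach contraction principle. This leads to the following question.

**Question.** What is the largest interval of parameters $t$ on which equation (1.2) defines a path for all such $F$, $T$, $f$ and $u$?

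Put
$$\ell=1+\mu\overline\gamma,\qquad L=1+\mu\|A\|,\qquad\kappa=\gamma k.$$
The contraction argument extends to $t<2/(L+\kappa)$. With an arbitrary nonexpansive $S$ in place of $T_{r_t}F_{r_t}$, the equation can degenerate at that value: take $S=-I$ and $\gamma f=\kappa I$. A product of two resolvents behaves better. We show that, if $\dim H\ge2$, the answer is the interval given by
$$t\kappa<1,\qquad\sqrt{t(L+\kappa)(1+t\kappa)}-\sqrt{t(\ell-\kappa)(1-t\kappa)}<2,\tag{1.3}$$
except possibly for its right endpoint. If $H$ is also finite-dimensional, that endpoint is excluded. For $f=0$ the interval is
$$0<t<\frac4{(\sqrt L-\sqrt\ell)^2},$$
so it is governed by the spread of the spectrum and is unbounded when $\mu=0$. Formula (1.3) is the extreme case of a one-parameter family. The family also covers everywhere defined mappings with $F$ inverse-strongly monotone or $T$ strictly pseudocontractive, and the methods with a single resolvent. On the whole range we find the best stability constant and a linearly convergent explicit method for computing $x_t$.

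The closest earlier results known to us lie outside the literature on (1.2). A product of two firmly nonexpansive mappings is $\frac23$-averaged [6]; for $f=0$ this yields the range $t<4/L$. The exact planar region that describes such products was found by Huang, Ryu and Yin [7], by means of the scaled relative graphs of Ryu, Hannah and Yin [8]. Our reduction to the complex plane is taken from these works.

For $f=0$, equation (1.2) is a single feedback loop. Sufficient conditions for such loops are given by the secant condition [9, 10], its generalization [11], and the graphical tests of [12]. For example, the secant condition for three blocks gives $tL<9$, provided $t\ell\ge1$. See also [13] for splitting methods for compositions of monotone operators. The weights in our convergence proof come from a separation argument familiar from robust control and performance estimation [14, 15], and our explicit method is in the spirit of Peaceman–Rachford splitting [16].

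What we add is the closed formula for the full equation, in which $f$ forms a second loop; its necessity for each individual operator $A$; and a method that converges on the entire range.

## 2 Preliminaries and lemmas

Throughout, $F:C\to H$ is continuous and monotone, $T:C\to C$ is continuous and pseudocontractive, and $r>0$.

**Lemma 2.1** ([17]) *For every $x\in H$ there is exactly one point $z=F_rx\in C$ such that*
$$\langle y-z,Fz\rangle+\frac1r\langle y-z,z-x\rangle\ge0,\quad\forall y\in C.$$
*Let $T_r$ be the mapping obtained in the same way from $I-T$. Then $F_r$ and $T_r$ are firmly nonexpansive, $\mathrm{Fix}(F_r)=\mathrm{VI}(C,F)$, and $\mathrm{Fix}(T_r)=\mathrm{Fix}(T)$.*

If $C=H$, then $F_r=(I+rF)^{-1}$ and $T_r=(I+r(I-T))^{-1}$. In general, adding the defining inequalities for two parameters $r,r'$ and using monotonicity gives
$$\|F_rx-F_{r'}x\|\le\Bigl|1-\frac r{r'}\Bigr|\,\|x-F_{r'}x\|,\tag{2.1}$$
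and the same holds for $T_r$.

We fix $\alpha\in[0,\infty]$ and impose the following hypothesis.

**(H$_\alpha$)** If $\alpha=0$, nothing more is required. If $\alpha>0$, then $C=H$ and a prescribed one of $F$, $I-T$ is $\alpha$-inverse-strongly monotone. For $\alpha=\infty$ this means that the prescribed mapping is zero.

Put
$$q=\frac\alpha{\alpha+r},\qquad\varepsilon=\frac r{2\alpha+r},$$
with $q=1$ and $\varepsilon=0$ if $\alpha=\infty$. Let $(q_1,q_2)=(q,0)$ if the prescribed mapping is $F$, and $(q_1,q_2)=(0,q)$ otherwise.

We call two vectors $(x,y)$ a *$q$-pair* if
$$\Bigl\|y-\frac{1+q}2x\Bigr\|\le\frac{1-q}2\|x\|.$$
Such a pair satisfies $\|y\|\le\|x\|$. For $\alpha<\infty$, expanding the square shows that the condition is equivalent to
$$\langle y,x-y\rangle\ge\frac\alpha r\|x-y\|^2.\tag{2.2}$$
Hence Lemma 2.1 and (H$_\alpha$) give the next statement.

**Lemma 2.2** *For all $x,x'\in H$, $(x-x',F_rx-F_rx')$ is a $q_1$-pair and $(x-x',T_rx-T_rx')$ is a $q_2$-pair.*

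Let $D_q\subset\mathbb C$ be the closed disc with diameter $[q,1]$, and define
$$N(w)=\max_{\zeta\in D_q}\operatorname{Re}(\zeta w)=\frac{\operatorname{Re}w+\varepsilon|w|}{1+\varepsilon},\qquad W=\{w\in\mathbb C:N(w)\ge1\}.$$
The set $W$ is closed and unbounded, and $|w|\ge1$ on $W$.

**Lemma 2.3** *In any real Hilbert space, let $(x,y)$ be a $q_1$-pair and $(y,z)$ a $q_2$-pair, with $z\ne0$. Let $\vartheta\in[0,\pi]$ be the angle between $x$ and $z$. Then $w=\frac{\|x\|}{\|z\|}e^{i\vartheta}$ belongs to $W$.*

*Proof* The vectors $x,y$ are nonzero. Let $\vartheta_1,\vartheta_2\in[0,\pi/2]$ be the angles of the two pairs. Then
$$\zeta_1=\frac{\|y\|}{\|x\|}e^{-i\vartheta_1}\in D_{q_1},\qquad\zeta_2=\frac{\|z\|}{\|y\|}e^{-i\vartheta_2}\in D_{q_2}.$$
Put $w_0=1/(\zeta_1\zeta_2)$. Since $\vartheta\le\vartheta_1+\vartheta_2\le\pi$, we have $|w|=|w_0|$ and $\operatorname{Re}w\ge\operatorname{Re}w_0$. One of $\zeta_1,\zeta_2$, say $\zeta$, lies in $D_q$. The other, $\zeta'$, lies in $D_0$, so $\operatorname{Re}(1/\zeta')\ge1$. Therefore
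$$N(w)\ge N(w_0)\ge\operatorname{Re}(\zeta w_0)=\operatorname{Re}(1/\zeta')\ge1.\qquad\square$$

The next two lemmas will be used to build examples. By a *plane* we mean a two-dimensional subspace $E$ of $H$, identified with $\mathbb C$ by a real linear isometry. We write $P_E$ for the orthogonal projection onto it.

**Lemma 2.4** *Let $E$ be a plane and $w\in W\subset E$. There are linear mappings $F,T$ on $H$ satisfying* (H$_\alpha$)*, with $F$ and $I-T$ monotone and of finite rank, such that $T_rF_rw=1$. If $N(w)>1$, they can be chosen self-adjoint.*

*Proof* Choose $\zeta\in D_q$ with $\operatorname{Re}(\zeta w)\ge1$. Write $w=w_1w_2$, where the factor belonging to the prescribed mapping is $1/\zeta$ and the other is $\zeta w$. Both factors have real part at least $1$. By (2.2), the prescribed one satisfies
$$\operatorname{Re}(w_j-1)\ge\frac\alpha r|w_j-1|^2,$$
and it equals $1$ if $\alpha=\infty$. Put $G_j=r^{-1}(w_j-1)P_E$. Then $F=G_1$ and $T=I-G_2$ have the required properties.

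Suppose that $N(w)>1$. Choose $\zeta$ with $\operatorname{Re}(\zeta w)>1$, in the interior of $D_q$ if $q<1$. Then each $w_j$ either equals $1$ or has real part greater than $1$. In the first case let $G_j=0$. In the second case, put $p_1=w_2$, $p_2=1$, $v_j=(w_j-1)p_j$, and
$$G_j=\frac{\langle v_j,\cdot\rangle}{r\langle v_j,p_j\rangle}\,v_j .$$
In both cases $(I+rG_j)p_j=w_jp_j$, so that $T_rF_rw=1$ again. The operator $G_j$ is positive and self-adjoint. When nonzero, it has norm $|w_j-1|^2/(r\operatorname{Re}(w_j-1))$. For the prescribed mapping this is at most $1/\alpha$, which gives (H$_\alpha$). $\square$

**Lemma 2.5** *Let $\dim H\ge2$, and let $B$ be a bounded self-adjoint operator whose spectrum has ends $\ell\le L$. Put $c=\frac{L+\ell}2$ and $\rho=\frac{L-\ell}2$. If $|\eta-c|=\rho$ and $\delta>0$, there is a plane $E$ such that $B$ maps the vector $1\in E$ to a vector $\eta'\in E$ with $|\eta'-\eta|<\delta$. If $\ell$ and $L$ are eigenvalues, one can take $\eta'=\eta$.*

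*Proof* The case $\rho=0$ is clear. Otherwise, the spectral theorem gives orthonormal $e,e'$ with $\|Be-\ell e\|<\delta/2$ and $\|Be'-Le'\|<\delta/2$. Write $\eta=c+\rho e^{2i\vartheta}$, and put
$$z=\cos\vartheta\,e'+\sin\vartheta\,e,\qquad z'=\sin\vartheta\,e'-\cos\vartheta\,e.$$
Then $Bz$ is at distance less than $\delta$ from
$$L\cos\vartheta\,e'+\ell\sin\vartheta\,e=(\operatorname{Re}\eta)z+(\operatorname{Im}\eta)z',$$
and equals it if $e,e'$ are eigenvectors. Take a two-dimensional subspace containing $z$ and $Bz$. Identify $z$ with $1$, and choose the orientation so that $\operatorname{Im}\eta'\cdot\operatorname{Im}\eta\ge0$. Then $|\eta'-\eta|$ does not exceed the distance above. $\square$

A real $n\times n$ matrix $K$ acts on $n$-tuples of vectors by $(Ke)_i=\sum_jK_{ij}e_j$. The following lemma is a standard form of the S-procedure; compare [14, 15].

**Lemma 2.6** *Suppose that the only $e\in(\mathbb R^n)^n$ with $\|e_i\|\le\|(Ke)_i\|$ for all $i$ is $e=0$. Then there are $\lambda_1,\dots,\lambda_n>0$ and $\theta\in(0,1)$ such that, in every real Hilbert space $H$,*
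$$\sum_i\lambda_i\|(Ke)_i\|^2\le\theta^2\sum_i\lambda_i\|e_i\|^2,\quad\forall e\in H^n.$$

*Proof* Consider the vectors $\bigl((KMK^{\mathsf T})_{ii}-M_{ii}\bigr)_{i}$, where $M$ is positive semidefinite with trace $1$. They form a compact convex subset of $\mathbb R^n$. Every such $M$ is the Gram matrix of $n$ vectors in $\mathbb R^n$, so by hypothesis this set misses $[0,\infty)^n$. Strict separation gives $\lambda_i\ge0$ and $\delta>0$ with
$$K^{\mathsf T}\Lambda K\le\Lambda-\delta I,\qquad\Lambda=\operatorname{diag}(\lambda_i).$$
Thus all $\lambda_i\ge\delta$, and $K^{\mathsf T}\Lambda K\le\theta^2\Lambda$ for some $\theta\in(0,1)$. Multiply by the Gram matrix of $e\in H^n$ and take traces. $\square$

## 3 Main results

The following assumptions and notation are in force from now on:

- $H\neq\{0\}$, and $C$, $F$, $T$, $r$, $\alpha$, $\varepsilon$ are as in Section 2;
- $A$ is a strongly positive bounded self-adjoint operator on $H$, $\mu\ge0$, and $B=I+\mu A$;
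- $\ell=1+\mu\overline\gamma$ and $L=1+\mu\|A\|$ are the ends of the spectrum of $B$;
- $c=\frac{L+\ell}2$ and $\rho=\frac{L-\ell}2$, so that $\|B-cI\|=\rho$;
- $f:H\to H$ is contractive with constant $k\in[0,1)$, $\gamma>0$, and $\kappa=\gamma k<\ell$;
- $u\in H$.

The setting of [5] is included: take the closed subspace $C$ as the ambient space and replace $F$ by $P_CF$. We do not require $\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)$ to be nonempty.

For $t>0$, we study the equation
$$x=Q_tx,\qquad Q_tx=t(u+\gamma fx)+(I-tB)T_rF_rx.\tag{3.1}$$
For $t>0$ with $t\kappa\le1$, let
$$\Psi(t)=\frac{1+\varepsilon}t+\sqrt{(1-t^2\kappa^2)(\ell-\kappa)(L+\kappa)}-\varepsilon c-t\kappa(\rho+\kappa).\tag{3.2}$$
This function is continuous, strictly decreasing, and positive near $0$. We define $t^*\in(0,\infty]$ by
$$(0,t^*)=\{t>0:\ t\kappa<1,\ \Psi(t)>0\}.$$
Finally, for all $t>0$, put
$$a=tc-1,\qquad\sigma(t)=\inf_{w\in W}\frac{|w+a|-t\rho}{t|w|}.$$
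Letting $w\to\infty$ shows that $\sigma(t)\le1/t$.

We first relate $\sigma$ to $t^*$.

**Proposition 3.1**

(i) *$\sigma(t)>\kappa$ for $0<t<t^*$, and $\sigma(t)<\kappa$ for $t>t^*$.*

(ii) *If $t=t^*<\infty$ and $(\varepsilon,\rho)\ne(0,0)$, there is $w\in W$ with $|w+a|=t\rho+t\kappa|w|$.*

(iii) *$t^*\ge2/(L+\kappa)>1/L$.*

*Proof* Since $|w|\ge1$ on $W$ and $|a|+t\rho=\max\{1-t\ell,tL-1\}$, we have
$$\sigma(t)\ge\min\{\ell,\,2/t-L\}.\tag{3.3}$$

Suppose that $a\le0$. Then $t\le1/c$, so (3.3) gives $\sigma(t)\ge\ell>\kappa$. Also $t\kappa<1$ and $t^2\kappa(\rho+\kappa)<1$, whence $\Psi(t)>0$. Thus $t<t^*$ and (i) holds. If $t\kappa>1$, then $t>t^*$ and $\sigma(t)\le1/t<\kappa$, so (i) holds again.

It remains to consider $a>0$ and $b:=t\kappa\le1$. Put
$$d=t\rho,\qquad X=t(\ell-\kappa),\qquad Y=t(L+\kappa).$$
On the circle $|w|=1+s$, $s\ge0$, the set $W$ is given by $\operatorname{Re}w\ge1-\varepsilon s$, and equality is possible. Hence the minimum of $|w+a|^2-(d+b|w|)^2$ over this part of $W$ is
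$$\varphi(s)=(1+s)^2+2a(1-\varepsilon s)+a^2-(d+b+bs)^2 .$$
Since $1+a-(d+b)=X$ and $1+a+(d+b)=Y$, this becomes
$$\varphi(s)=(1-b^2)s^2-2Zs+XY,\qquad Z=\varepsilon a+b(d+b)-1.$$
Comparison with (3.2) gives
$$t\Psi(t)=\sqrt{(1-b^2)XY}-Z.\tag{3.4}$$

If $t<t^*$, then $b<1$ and (3.4) shows that $\varphi>0$ on $[0,\infty)$. So the quotient defining $\sigma(t)$ exceeds $\kappa$ on $W$, and so does its limit $1/t$ at infinity. Thus $\sigma(t)>\kappa$. If $t>t^*$, then $\Psi(t)<0$. Now $\varphi$ takes a negative value on $[0,\infty)$, whether $b<1$ or $b=1$. Thus $\sigma(t)<\kappa$, and (i) is proved.

For $\kappa>0$ we have $\Psi(1/\kappa)=-\varepsilon(c-\kappa)-\rho$. Under the hypotheses of (ii), it follows that $b<1$ and $\Psi(t)=0$; the same is clear if $\kappa=0$. By (3.4), $\varphi$ has a positive zero, which proves (ii). Finally, (iii) follows from (i), (3.3) and $\kappa<L$. $\square$

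Let $(x,y)$ be a $q_1$-pair and $(y,z)$ a $q_2$-pair in any real Hilbert space. Then
$$\|x+az\|-t\rho\|z\|\ge t\sigma(t)\|x\|.\tag{3.5}$$
For $z=0$ this follows from $\sigma(t)\le1/t$. For $z\ne0$ it follows from Lemma 2.3, because $\|x+az\|=|w+a|\,\|z\|$ and $\|x\|=|w|\,\|z\|$.

The mapping $Q_t$ need not be contractive on $(0,t^*)$, so we rewrite (3.1) in a product space. Put $\beta_j=(1+q_j)/2$, and define $\mathcal N:H^3\to H^4$ by
$$\mathcal N(x,y,z)=\bigl(F_rx-\beta_1x,\ \ T_ry-\beta_2y,\ \ t(u+\gamma fx),\ \ t(cI-B)z\bigr).$$
For $e\in H^4$, let $\mathcal Ye=(x,y,z)$ be the solution of the linear system
$$y=\beta_1x+e_1,\qquad z=\beta_2y+e_2,\qquad x+az=e_3+e_4.\tag{3.6}$$
This system is uniquely solvable, since $1+a\beta_1\beta_2>0$. Substitution shows that $(x,y,z)$ is a fixed point of $\mathcal Y\mathcal N$ if and only if
$$y=F_rx,\qquad z=T_ry,\qquad x=Q_tx.$$

**Proposition 3.2** *Let $0<t<t^*$. There are $\lambda_1,\dots,\lambda_4>0$ and $\theta\in(0,1)$, depending only on $t,\ell,L,\kappa,q_1,q_2$, such that $\mathcal N\mathcal Y$ is contractive with constant $\theta$ on $H^4$ in the norm $\bigl(\sum_i\lambda_i\|e_i\|^2\bigr)^{1/2}$.*

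*Proof* Define a real $4\times4$ matrix $K$ by
$$Ke=\bigl((1-\beta_1)x,\ (1-\beta_2)y,\ t\kappa x,\ t\rho z\bigr),\qquad(x,y,z)=\mathcal Ye.$$
By Lemma 2.2 and the assumptions on $f$ and $B$,
$$\|(\mathcal N\mathcal Ye-\mathcal N\mathcal Ye')_i\|\le\|(K(e-e'))_i\|,\qquad i=1,\dots,4.$$
It is therefore enough to check the hypothesis of Lemma 2.6.

Let $e\in(\mathbb R^4)^4$ satisfy $\|e_i\|\le\|(Ke)_i\|$ for all $i$. By (3.6), the first two inequalities say that $(x,y)$ is a $q_1$-pair and $(y,z)$ is a $q_2$-pair. The last two give
$$\|x+az\|\le t\kappa\|x\|+t\rho\|z\|.$$
Together with (3.5), this yields $\sigma(t)\|x\|\le\kappa\|x\|$. Hence $x=0$ by Proposition 3.1(i). Then $y=z=0$, so $Ke=0$ and $e=0$. $\square$

We can now prove that the implicit method is well posed on $(0,t^*)$.

**Theorem 3.1** *Let $0<t<t^*$. Then* (3.1) *has exactly one solution $x_t$, and*
$$\|x-x_t\|\le\frac{\|x-Q_tx\|}{t(\sigma(t)-\kappa)},\quad\forall x\in H.\tag{3.7}$$
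*In particular, $u\mapsto x_t$ is Lipschitzian with constant $1/(\sigma(t)-\kappa)$, and*
$$\|x_t-p\|\le\frac{\|u+(\gamma f-B)p\|}{\sigma(t)-\kappa},\quad\forall p\in\mathrm{VI}(C,F)\cap\mathrm{Fix}(T).$$

*Proof* By Proposition 3.2, $\mathcal N\mathcal Y$ has a fixed point $e$. Then $\mathcal Ye$ is a fixed point of $\mathcal Y\mathcal N$, and its first component $x_t$ solves (3.1).

For $x\in H$, put $\xi=x-x_t$ and $z=T_rF_rx-T_rF_rx_t$. Then
$$x-Q_tx=\xi+az+t(B-cI)z-t\gamma(fx-fx_t).$$
By Lemma 2.2 and (3.5), the norm of the right side is at least $t(\sigma(t)-\kappa)\|\xi\|$. This proves (3.7) and uniqueness. The last two assertions follow by taking for $x$ the solution belonging to another $u$, and the point $p$, respectively. $\square$

The next theorem shows that neither the range nor the constant can be improved, whatever the operator $A$.

**Theorem 3.2** *Let $\dim H\ge2$ and $C=H$. Fix $A,\mu,\gamma,k,r$ and the hypothesis* (H$_\alpha$).

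(i) *For every $t>t^*$ there are linear self-adjoint $F,T,f$ satisfying the standing assumptions such that* (3.1) *has infinitely many solutions for $u=0$ and no solution for some other $u$. Here $0\in\mathrm{VI}(C,F)\cap\mathrm{Fix}(T)$.*

(ii) *Suppose that $t^*<\infty$, $(\varepsilon,\rho)\ne(0,0)$, and $\ell,L$ are eigenvalues of $B$. Then the conclusion of* (i) *holds at $t=t^*$, with $F,T$ linear but possibly not self-adjoint. For these mappings and a suitable $u$, $\|x_t\|\to\infty$ as $t\uparrow t^*$.*

(iii) *For $0<t<t^*$, no smaller constant makes* (3.7) *valid for all admissible $F,T,f,u$.*

*Proof* We divide the proof into four steps.

*Step 1. A common construction.* Let $E$ be a plane with $B1=\eta'\in E$. Let $w\in W$, and let $\phi\in E$ satisfy $|\phi|\le\kappa|w|$. Take $F,T$ from Lemma 2.4. Using complex conjugation in $E$, define
$$\gamma f\xi=(\phi/\overline w)\,\overline{P_E\xi}.$$
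This operator is self-adjoint, has norm at most $\kappa$, and maps $w$ to $\phi$. For the linear operator $M_t=I-t\gamma f-(I-tB)T_rF_r$ we get
$$M_tw=w-1+t\eta'-t\phi.\tag{3.8}$$
Equation (3.1) reads $M_tx=tu$.

Suppose now that
$$|w-1+t\eta'|\le t\kappa|w|.\tag{3.9}$$
Then we may choose $\phi$ so that $M_tw=0$, and $u=0$ gives a line of solutions. Moreover, $f$ and $T_rF_r-I$ have finite rank, so $M_t$ differs from the invertible operator $tB$ by an operator of finite rank. By the Fredholm alternative, $M_t$ is not surjective.

We also note that $w-1+t\eta=w+a+t(\eta-c)$. Hence, for every $w\in\mathbb C$, there is $\eta$ such that
$$|\eta-c|=\rho,\qquad|w-1+t\eta|=\bigl|\,|w+a|-t\rho\,\bigr|.\tag{3.10}$$

*Step 2. Proof of* (i). By Proposition 3.1(i), there is $w_0\in W$ with
$$|w_0+a|<t\rho+t\kappa|w_0|.$$
Multiplying $w_0$ by a number slightly greater than $1$, we may assume that $N(w_0)>1$. If $|w_0+a|<t\rho$, multiply it by a further number greater than $1$ so that $|w_0+a|=t\rho$. In either case (3.10) gives $\eta$ such that
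$$|w_0-1+t\eta|<t\kappa|w_0|\quad\text{or}\quad w_0-1+t\eta=0.$$
Apply Lemma 2.5 and put $w=w_0+t(\eta-\eta')$. Then $w-1+t\eta'=w_0-1+t\eta$. For small $\delta$, both $N(w)>1$ and (3.9) hold. Step 1 and the last assertion of Lemma 2.4 prove (i).

*Step 3. Proof of* (ii). Take $w$ from Proposition 3.1(ii), $\eta$ from (3.10), and a plane with $\eta'=\eta$ from Lemma 2.5. Then (3.9) holds at $t=t^*$, so Step 1 applies.

Choose $u$ outside the range of $M_{t^*}$. Suppose that $x_{t_n}$ is bounded for some $t_n\uparrow t^*$. Since $M_{t_n}\to M_{t^*}$ in norm, a weak cluster point $x$ satisfies $M_{t^*}x=t^*u$. This is a contradiction.

*Step 4. Proof of* (iii). Let $\sigma'>\sigma(t)$. By the definition of $\sigma(t)>\kappa$, (3.10) and Lemma 2.5, there are $w\in W$ and a plane such that
$$t\kappa|w|<|w-1+t\eta'|<t\sigma'|w|.$$
Take $\phi$ of length $\kappa|w|$ in the direction of $w-1+t\eta'$, and let $u=0$. Then $x_t=0$, and (3.8) gives
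$$\|w-Q_tw\|<t(\sigma'-\kappa)\|w-x_t\|.$$
Letting $\sigma'\downarrow\sigma(t)$ proves (iii). $\square$

Taking $\alpha=0$, we obtain the answer to the question of Section 1.

**Corollary 3.1** *Let $\alpha=0$. Then $(0,t^*)$ is the set of $t>0$ satisfying* (1.3)*. For any positive function $t\mapsto r_t$, the equation in* (1.2) *defines $x_t$ on all of $(0,t^*)$. This path is continuous if $r_t$ is continuous, and locally Lipschitzian if $r_t$ is locally Lipschitzian.*

*If $2\le\dim H<\infty$, the following are equivalent for $t>0$:*

(a) (1.3) *holds;*

(b) (3.1) *has at least one solution for all admissible $C,F,T,f,u$;*

(c) (3.1) *has at most one solution for all admissible $C,F,T,f,u$.*

*Proof* Here $\varepsilon=1$. Identity (3.4) is valid whenever $b\le1$, and now
$$2Z=Y(1+b)+X(1-b)-4.$$
So $\Psi(t)>0$ means $\bigl(\sqrt{Y(1+b)}-\sqrt{X(1-b)}\bigr)^2<4$. As $Y\ge X$, this is (1.3). Neither $t^*$ nor $\sigma$ depends on $r$.

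Let $s,t\in(0,t^*)$, $y_s=F_{r_s}x_s$ and $z_s=T_{r_s}y_s$. Applying (3.7) at $x=x_s$ and using (2.1), we obtain
$$\begin{aligned}t(\sigma(t)-\kappa)\|x_t-x_s\|&\le|t-s|\,\|u+\gamma fx_s-Bz_s\|\\&\quad+\|I-tB\|\Bigl|1-\frac{r_t}{r_s}\Bigr|\bigl(\|x_s-y_s\|+\|y_s-z_s\|\bigr).\end{aligned}$$
The function $t\sigma(t)$ is continuous, being an infimum of $L$-Lipschitzian functions. So the inequality gives continuity of the path when $r_t$ is continuous. The norms on the right are then locally bounded in $s$, which gives the Lipschitz assertion. The equivalence follows from Theorems 3.1 and 3.2. $\square$

By uniqueness, this path coincides with Jung's on $(0,1/L)$. Under the hypotheses of [5, Theorem 3.1], it therefore tends to the solution of (1.1) as $t\to0$.

Taking $\kappa=0$ in (3.2), we obtain the dependence on $r$ explicitly.

**Corollary 3.2** *Let $f=0$, $k=0$ and $\alpha<\infty$. Then*
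$$t^*=\frac{4(\alpha+r)}{r(\sqrt L-\sqrt\ell)^2-4\alpha\sqrt{\ell L}}$$
*if the denominator is positive, and $t^*=\infty$ otherwise.*

*Proof* In this case $\Psi(t)=(1+\varepsilon)/t+\sqrt{\ell L}-\varepsilon c$. Substitute $\varepsilon=r/(2\alpha+r)$. $\square$

Taking $\alpha=\infty$, we obtain the range of the methods in [5, Corollaries 3.2 and 3.3].

**Corollary 3.3** *Replace $T_rF_r$ in* (3.1) *by $F_r$ alone or by $T_r$ alone, with $C$ any nonempty closed convex set. Then Theorems* 3.1 *and* 3.2 *hold with $\varepsilon=0$ and*
$$t^*=\frac2{\sqrt{(L+\kappa)(\ell+\kappa)}-\sqrt{(L-\kappa)(\ell-\kappa)}},$$
*where $t^*=\infty$ if $\kappa=0$.*

*Proof* Existence and (3.7) use the resolvents only through Lemma 2.2, which the identity mapping satisfies with $q=1$. Theorem 3.2 applies with $\alpha=\infty$.

For $t\kappa<1$, put $v=\sqrt{t^{-2}-\kappa^2}$. Then
$$\Psi(t)/t=v^2+v\sqrt{(\ell-\kappa)(L+\kappa)}-\kappa\rho .$$
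This is positive exactly when $v>v_0$, where
$$2v_0=\sqrt{(\ell+\kappa)(L-\kappa)}-\sqrt{(\ell-\kappa)(L+\kappa)}.$$
Finally,
$$4(\kappa^2+v_0^2)=\Bigl(\sqrt{(L+\kappa)(\ell+\kappa)}-\sqrt{(L-\kappa)(\ell-\kappa)}\Bigr)^2.\qquad\square$$

Taking $\mu=0$, we obtain the range of the viscosity path.

**Corollary 3.4** *Let $\mu=0$ and $\alpha=0$. Then $t<t^*$ if and only if $\kappa^2t^2(t+3)<4$.*

*Proof* If $\kappa=0$, use Corollary 3.2. If $\kappa>0$, then $1<t^*<1/\kappa$ and $\Psi(t^*)=0$. By (3.4), the left side of the identity
$$(1-b^2)(t^2-b^2)-(t+b^2-2)^2=(t-1)\bigl(4-b^2(t+3)\bigr)$$
vanishes at $t=t^*$, $b=t^*\kappa$. So $t^*$ is the unique positive root of $\kappa^2t^2(t+3)=4$. $\square$

We now turn to the computation of $x_t$. Starting from any $(x_0,y_0,z_0)\in H^3$, consider the explicit method
$$\begin{cases}v_n=F_rx_n-\beta_1x_n,\qquad w_n=T_ry_n-\beta_2y_n,\\[3pt]
x_{n+1}=\dfrac{t\bigl(u+\gamma fx_n+cz_n-Bz_n\bigr)-(tc-1)(\beta_2v_n+w_n)}{1+(tc-1)\beta_1\beta_2},\\[8pt]
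y_{n+1}=\beta_1x_{n+1}+v_n,\qquad z_{n+1}=\beta_2y_{n+1}+w_n.\end{cases}\tag{3.11}$$
Each step uses one evaluation of each of $F_r$, $T_r$, $f$ and $A$. The weights $\lambda_i$ are not needed to run it. For $\alpha=0$, we have $\beta_1=\beta_2=\frac12$.

**Theorem 3.3** *Let $0<t<t^*$, and put $\xi_n=(x_n,y_n,z_n)$ and $\xi^*=(x_t,F_rx_t,T_rF_rx_t)$. There are $M>0$ and $\theta\in(0,1)$, depending only on $t,\ell,L,\kappa,q_1,q_2$, such that*
$$\|\xi_n-\xi^*\|\le M\theta^n\|\xi_0-\xi^*\|,\quad\forall n\ge0.$$

*Proof* Solving (3.6) shows that (3.11) is the iteration $\xi_{n+1}=\mathcal Y\mathcal N\xi_n$. Hence
$$\xi_{n+1}=\mathcal Y(\mathcal N\mathcal Y)^n\mathcal N\xi_0,$$
and the same formula reproduces $\xi^*$ from itself. The Lipschitz constants of $\mathcal N$ and $\mathcal Y$ are bounded in terms of the listed parameters. The result follows from Proposition 3.2. $\square$

**Corollary 3.5** *Let $\mu=0$, $f=0$, $k=0$ and $\alpha=0$. Then* (3.11) *converges linearly for every $t>0$. For $t>1$, one can take $\theta=\sqrt{(t-1)/(t+3)}$.*

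*Proof* Here $t^*=\infty$, and the last two components of $\mathcal N$ are constant. For $e_3=e_4=0$ and $a=t-1>0$, the first two components of $Ke$ are
$$-\frac{a(e_1+2e_2)}{a+4},\qquad\frac{2e_1-ae_2}{a+4}.$$
Therefore
$$\|(Ke)_1\|^2+a\|(Ke)_2\|^2=\frac a{a+4}\bigl(\|e_1\|^2+a\|e_2\|^2\bigr).$$
Use this identity in place of Lemma 2.6. $\square$

**Remark 3.1** (1) Let $H=\mathbb R^2$, $\mu=1$, $A=\operatorname{diag}(1,17)$, $f=0$, $k=0$ and $\alpha=0$. The range in [5] is $t<1/18$, the contraction argument gives $t<1/9$, and averagedness gives $t<2/9$. The exact range is $t<1/2$. To see the failure at $t=1/2$, identify $H$ with $\mathbb C$ and let $rF=r(I-T)$ be multiplication by $i\sqrt3$. Then $T_rF_r=\frac14e^{-2\pi i/3}$ and $I-tB=\operatorname{diag}(0,-8)$. Every multiple of $(0,1)$ solves (3.1) with $u=0$.

(2) The usual iterations cannot replace (3.11). In the setting of Corollary 3.5, the Picard iteration of $Q_t$ fails for $t\ge2$ when $F=0$ and $T=I$. For the mappings $F,T$ in (1), the linear part of $I-Q_t$ is multiplication by a number with real part $1-(t-1)/8$. So, for $t\ge9$, no Mann step $x\mapsto(1-\lambda)x+\lambda Q_tx$ with $\lambda\ge0$ reduces the distance to $x_t$.

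(3) Fix $\ell$ and $\kappa>0$, and let $L\to\infty$. For two resolvents and $\alpha=0$, (1.3) gives $Lt^*\to4$. For one resolvent, Corollary 3.3 gives
$$\sqrt L\,t^*\to\frac{2}{\sqrt{\ell+\kappa}-\sqrt{\ell-\kappa}}.$$
Thus the bound $1/L$ of [5] has the right order for the composite method, but not for the methods with one resolvent.

(4) The proofs of existence, of (3.7) and of Theorem 3.3 use only that $B-cI$ is $\rho$-Lipschitzian. They remain valid when $B$ is the gradient of an $\ell$-strongly convex function with $L$-Lipschitzian gradient. With $f=0$ and $u=0$, this covers the implicit form of the hybrid steepest descent method [18].

(5) We have not decided solvability at the single value $t=t^*$ when the hypotheses of Theorem 3.2(ii) fail. We have also not determined the exact range when both $F$ and $I-T$ are required to be inverse-strongly monotone with finite positive constants. In that case Theorem 3.1 still gives a sufficient range.
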